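# Assessing Hörmander's condition and the smoothness exponents of a system driven by Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a process $X$ in $\mathbb R^d$ solving a differential equation with unknown smooth coefficients, driven by independent Gaussian processes whose number and covariances are unknown. Each driver starts at rest, and is Hölder continuous in quadratic mean and locally nondeterministic with its own unknown index $r+\beta>1/3$. Lévy areas are assumed to exist where the equation needs them. The number of mean-square derivatives is then replaced by $d$ exponents $s_1\le\dots\le s_d$, given by weighted Lie brackets at the starting point, and Hörmander's condition reads $s_d<\infty$.

First, from exact observations $X(k/n)$ of one path, we fit polynomial relations between time and state, and show that the eigenvalues of the residual stabilize at orders determined by the $s_j$. Next, we derive strongly consistent estimators of the exponents and give an exponential inequality. No bound on the length of the brackets is needed, and for a diffusion satisfying Hörmander's condition the whole growth vector is recovered exactly. Finally, we prove that Hörmander's condition can be tested consistently when the coefficients are analytic, and that no test is consistent over all $C^\infty$ coefficients.

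## 1 Introduction

Let $X=\{X(t),\,t\in[0,1]\}$ take values in $\mathbb R^d$ and solve
$$dX=V_0(t,X)\,dt+\sum_{i=1}^m V_i(t,X)\,dZ^i,\qquad X(0)=x_0, \tag{1.1}$$
where $Z^1,\dots,Z^m$ are independent Gaussian processes. One path is observed without error at the instants $k/n$. The fields $V_i$, the number $m$ and the laws of the $Z^i$ are unknown. We wish to determine how smooth $X$ is in each direction at its starting point, and in particular whether (1.1) satisfies the bracket condition of Hörmander (1967).

For a real Gaussian process, this is the problem of Blanke and Vial (2008), continued in Blanke and Vial (2014). They find the number of mean-square derivatives by raising the degree of a polynomial interpolation until its error stops decreasing. Their motivation is that procedures for prediction and inference take this number as an input.

The bracket structure plays the same role for degenerate diffusions. The methods of Pokern, Stuart and Wiberg (2009), Ditlevsen and Samson (2019), Gloter and Yoshida (2020) and Iguchi, Beskos and Graham (2023) start from a known division of the state into rough and smooth components. The procedures of Jacod, Lejay and Talay (2008) and Jacod and Podolskij (2013) concern the rank of the diffusion matrix, which is only the first layer of this structure. We know of no earlier estimator of the deeper layers, even for Brownian noise.

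The difficulty is that the smooth directions are curved. For independent Brownian motions $W^1,W^2$, compare $(W^1,W^2,W^1W^2)$ with $(W^1,W^2,\int W^1dW^2)$. Their coordinates scale in the same way, and both diffusion matrices have rank two everywhere. Yet the first process lives on a surface and the second has a density. We separate such cases by replacing polynomials in time with polynomial relations between time and state.

Section 2 gives the assumptions, the definition of the exponents, and examples.

Section 3 studies the residual of these relations. Two ingredients are needed. The first is the construction of privileged coordinates, known from Bianchini and Stefani (1990) and Bellaïche (1996), which we prove in the form required here. The second is a small-ball inequality for linear combinations of iterated integrals. For Brownian motion it is due to Kusuoka and Stroock (1985), and Baudoin, Ouyang and Zhang (2016) treat fractional Brownian motion. It is related to the lemma of Norris (1986) and to its rough versions in Hairer and Pillai (2013) and Cass, Hairer, Litterer and Tindel (2015), where local nondeterminism is also used. We prove it for drivers with different indices, some of which may be differentiable.

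Section 4 contains the main results: the estimation of the exponents and of the bracket spaces (Theorem 4.1), the positive and negative answers on testing Hörmander's condition (Theorem 4.2), and an adaptive prediction region (Theorem 4.3). All proofs are in Section 5.

## 2 The general framework

### 2.1 Assumptions

The following three assumptions are in force throughout. We set $Z^0(t)=t$ and $H_0=1$.

**Assumption 2.1 (A2.1).** The processes $Z^1,\dots,Z^m$ are independent, Gaussian and continuous. For each $i\ge1$ there are $r_i\in\mathbb N_0$ and $\beta_i\in[0,1]$, with $H_i:=r_i+\beta_i>1/3$, such that:

(i) $Z^i$ has $r_i$ continuous derivatives in quadratic mean, and $\mathbb E\big(D^{r_i}Z^i(v)-D^{r_i}Z^i(u)\big)^2\le C_1^2|v-u|^{2\beta_i}$;

(ii) $\operatorname{Var}\big(Z^i(v)\mid Z^i(t),\,t\le u\big)\ge C_2(v-u)^{2H_i}$ for $0<u<v\le1/2$, with $C_2>0$;

(iii) $Z^i$ and its first $r_i$ derivatives vanish at $0$.

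Condition (ii) follows from the two-sided condition of Plaskota, Ritter and Wasilkowski (2002), which is condition A2.1(iv) of Blanke and Vial (2008): apply it at the midpoint of $[u,2v-u]$. Condition (iii) is discussed in Remark 4.1.

Write $Z^{ij}(u,v)=\int_u^v(Z^i(t)-Z^i(u))\,dZ^j(t)$. This is a Young integral if $H_i+H_j>1$, and it equals $\frac12(Z^i(v)-Z^i(u))^2$ if $i=j$. The remaining integrals have to be supplied.

**Assumption 2.2 (A2.2).** For $i\ne j$ with $H_i+H_j\le1$, a continuous $Z^{ij}(u,v)$ is given, measurable with respect to the increments of $(Z^i,Z^j)$ on $[0,v]$. It satisfies Chen's relation and integration by parts, and $\|Z^{ij}(u,v)\|_{L^p}\le C_3\,p\,(v-u)^{H_i+H_j}$ for all $p\ge2$.

**Assumption 2.3 (A2.3).** The fields $V_i:\mathbb R^{1+d}\to\mathbb R^d$ are $C^\infty$, and bounded together with each derivative.

Equation (1.1) then has a unique solution in the sense of rough paths (Friz and Victoir, 2010). For Brownian drivers with Stratonovich integrals, it is the Stratonovich solution. Since $X(0)$ is observed, we take $x_0=0$ and put $z(t)=(t,X(t))$.

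### 2.2 The exponents

On $\mathbb R^{1+d}$, let $U_0=\partial_t+V_0\cdot\nabla_x$ and $U_i=V_i\cdot\nabla_x$ for $i\ge1$. A word $\alpha=(\alpha_1,\dots,\alpha_l)$ in the letters $0,\dots,m$ has length $|\alpha|=l$ and weight $\|\alpha\|=H_{\alpha_1}+\dots+H_{\alpha_l}$. Note that $|\alpha|\le3\|\alpha\|$. Set
$$U_\alpha=U_{\alpha_1}\cdots U_{\alpha_l},\qquad U_{[\alpha]}=[U_{\alpha_1},[U_{\alpha_2},\dots,U_{\alpha_l}]].$$
Apart from $U_0$ itself, these brackets have no time component, so we may define
$$F_s=\operatorname{span}\{U_{[\alpha]}(0):\ \|\alpha\|\le s,\ \alpha\ne(0)\}\subset\mathbb R^d,\qquad s_j=\min\{s:\dim F_s\ge j\},$$
with $s_j=\infty$ if no such $s$ exists. The parabolic Hörmander condition at the starting point is $s_d<\infty$.

The exponents depend only on the fields near the origin. In the examples, unbounded fields are understood to be cut off away from it.

### 2.3 Examples

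**Example 1** *Drivers.* Brownian motion, fractional Brownian motion of index greater than $1/3$, and their repeated integrals satisfy A2.1 (Plaskota et al., 2002). Assumption A2.2 is void if $m=1$ or if all $H_i>1/2$. It holds for Brownian and fractional Brownian motions with their usual Lévy areas (Friz and Victoir, 2010, Chapter 15).

**Example 2** *Real processes.* If $d=m=1$ and $X=Z^1$, then $s_1=r_1+\beta_1$.

**Example 3** *Chains and areas.* If $dX^1=dZ^1$ and $dX^{j+1}=X^jdt$, then $s_j=H_1+j-1$. If $H_1\le H_2$, the process $(Z^1,Z^2,\int Z^1dZ^2)$ has exponents $(H_1,H_2,H_1+H_2)$, whereas $(Z^1,Z^2,Z^1Z^2)$ has $s_3=\infty$.

**Example 4** *Diffusions.* If all drivers are Brownian, the numbers $w_j=2s_j$ are integers or infinite. Knowing them amounts to knowing the growth vector $(\dim F_{k/2})_{k\ge1}$. The number of $w_j$ equal to $1$ is the rank of the diffusion matrix at the origin. For
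$$dX^1=dW^1,\qquad dX^2=f(X^1)\,dW^2, \tag{2.1}$$
one has $w_1=1$ and $w_2=k+1$, where $k\le\infty$ is the order of vanishing of $f$ at $0$.

## 3 Results on implicit polynomial interpolation

### 3.1 Preliminary results

For a smooth $f$ on $\mathbb R^{1+d}$ with $f(0)=0$, let $\operatorname{ord}f=\min\{\|\alpha\|:U_\alpha f(0)\ne0\}$, with $\min\emptyset=\infty$.

**Lemma 3.1.** *Let $s>0$.*

*(a) If $\operatorname{ord}f>s$, then $\nabla_xf(0)\perp F_s$.*

*(b) If $\xi\perp F_s$, there is a polynomial $P$ of degree at most $\max(1,3s)$ with $P(0)=0$, $\nabla_xP(0)=\xi$ and $\operatorname{ord}P>s$.*

Let $S_\alpha(u,v)=\int_{u<t_1<\dots<t_l<v}dZ^{\alpha_1}(t_1)\cdots dZ^{\alpha_l}(t_l)$, with $S_\emptyset=1$. The next result states that these integrals are linearly independent in a quantitative sense, at every scale.

**Proposition 3.1.** *For each $L$ there are $C,\kappa>0$ such that, for all $0<h\le1/2$ and $0<\varepsilon\le1$,*
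$$\mathbb P\Big(\inf_{|c|=1}\ \sup_{t\le h}\Big|\sum_{|\alpha|\le L}c_\alpha h^{-\|\alpha\|}S_\alpha(0,t)\Big|\le\varepsilon\Big)\le C\exp(-\varepsilon^{-\kappa}).$$

Together, the two results show that the $s_j$ are the best orders of contact at the origin that a change of coordinates can achieve.

**Corollary 3.1.**

*(a) For smooth $f$ with $f(0)=0$, almost surely $\log\sup_{t\le h}|f(z(t))|\,/\log h\to\operatorname{ord}f$ as $h\to0$.*

*(b) Let $f_1,\dots,f_d$ be smooth, vanish at $0$ and have independent gradients $\nabla_xf_j(0)$. If they are numbered by increasing order, then $\operatorname{ord}f_j\le s_j$. If $s_d<\infty$, some system of polynomials attains equality for all $j$.*

### 3.2 Upper and lower bounds for the residual

Let $n\ge16$, $M=\lfloor\sqrt n\rfloor$ and $h=M/n$. For an integer $K\ge1$, let $\mathcal P_K$ be the space of polynomials in $(t,x)$ of degree at most $3K$ that vanish at $0$. Denote by $|P|$ the Euclidean norm of the coefficients of $P$. We define
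$$J_K(P)=\frac1M\sum_{k=1}^MP\big(k/n,X(k/n)\big)^2+h^{2K}|P|^2,$$
$$Q_K(\xi)=\min\{J_K(P):P\in\mathcal P_K,\ \nabla_xP(0)=\xi\}.$$
Thus $Q_K(\xi)$ measures how closely the observations lie on an algebraic hypersurface with spatial normal $\xi$ at the origin. It is a positive definite quadratic form on $\mathbb R^d$, namely a Schur complement of the matrix of $J_K$. Let $\lambda_{1,K}\ge\dots\ge\lambda_{d,K}$ be its eigenvalues.

Fix an orthonormal basis $(e_j)$ of $\mathbb R^d$ with $F_s=\operatorname{span}\{e_j:s_j\le s\}$ for all $s$, and put
$$N_K(P)^2=\sum_{\|\alpha\|<K}h^{2\|\alpha\|}\big(U_\alpha P(0)\big)^2+h^{2K}|P|^2,\qquad D_K(\xi)=\sum_{j=1}^dh^{2\min(s_j,K)}\langle\xi,e_j\rangle^2.$$

**Proposition 3.2.** *For each $K$ there are $C,\kappa,a>0$ such that, for $1\le R\le n^a$, the following hold together with probability at least $1-C\exp(-R^\kappa)$:*

*(a) for all $P\in\mathcal P_K$, $\ R^{-1}N_K(P)^2\le J_K(P)\le R\,N_K(P)^2$ and $\sup_{t\le2h}P(z(t))^2\le R\,N_K(P)^2$;*

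*(b) $R^{-1}D_K\le Q_K\le R\,D_K$, and consequently $R^{-1}\le\lambda_{j,K}\,h^{-2\min(s_j,K)}\le R$ for all $j$.*

Since $Q_{K+1}\le Q_K$, each eigenvalue decreases with $K$. By (b), the order of the $j$-th one no longer changes once $K\ge s_j$. This is the counterpart for systems of the stabilization used by Blanke and Vial (2008).

## 4 Estimation of the exponents

### 4.1 The estimator

Let $p_n\to\infty$ be any sequence, the value $p_n=\infty$ being allowed. Define
$$\hat s_{j,K}=\frac{\log\lambda_{j,K}}{2\log h},\qquad \hat K_j=\min\{K\le p_n:\hat s_{j,K}<K/2\},\qquad \hat s_j=\hat s_{j,\hat K_j}.$$
If the set is empty, put $\hat K_j=\hat s_j=\infty$. Nothing in this definition depends on $m$, the $H_i$ or the $V_i$.

### 4.2 Consistency of the estimator

Below, $C$, $\kappa$ and $\varepsilon_0$ are positive constants that may depend on the system and on $(p_n)$, but not on $n$.

**Theorem 4.1.** *Assume A2.1–A2.3.*

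*(i) If $s_j<\infty$, then for all $n\ge16$ and $0<\varepsilon\le\varepsilon_0$, with constants independent of $\varepsilon$,*
$$\mathbb P(|\hat s_j-s_j|>\varepsilon)\le C\exp(-n^{\kappa\varepsilon}).$$

*(ii) If $s_j=\infty$, then for each fixed $A$, $\ \mathbb P(\hat s_j\le A)\le C\exp(-n^\kappa)$.*

*(iii) Suppose $s_j<s_{j+1}<\infty$. Let $\hat F$ be spanned by the first $j$ eigenvectors of $Q_{\hat K_{j+1}}$, and let $\Pi$ denote orthogonal projection. Then for $0<\varepsilon\le\varepsilon_0$,*
$$\mathbb P\big(\|\Pi_{\hat F}-\Pi_{F_{s_j}}\|>n^\varepsilon h^{s_{j+1}-s_j}\big)\le C\exp(-n^{\kappa\varepsilon}).$$

*In particular, $\hat s_j\to s_j$ almost surely in $[0,\infty]$. For finite $s_j$, the error is $O(1/\log n)$ in probability.*

Part (ii) does not say that $\hat s_j$ is eventually infinite. Whether a very long bracket can be told apart from no bracket at all depends on the class of coefficients.

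**Theorem 4.2.**

*(i) Assume A2.1–A2.3, and let the $V_i$ be real analytic near the origin. If $s_j=\infty$, then $\mathbb P(\hat s_j<\infty)\le C\exp(-n^\kappa)$. Hence the rule "declare that Hörmander's condition holds if and only if $\hat s_d<\infty$" errs with probability at most $C\exp(-n^\kappa)$, for every such system.*

*(ii) Consider the diffusions (2.1), with $f$ smooth and bounded together with each derivative. There is no sequence of tests based on $(X(k/n))_{k\le n}$ whose error probability for Hörmander's condition at the origin tends to $0$ for every such $f$.*

Taking a fixed $\varepsilon<1/4$ in Theorem 4.1(i), and using Theorem 4.2(i) for the infinite exponents, we obtain exact recovery for diffusions.

**Corollary 4.1.** *Let the drivers be Brownian, and let $\hat w_j$ be the integer nearest to $2\hat s_j$, or $\infty$ if $\hat s_j=\infty$. If Hörmander's condition holds at the origin, or if the fields are analytic near it, then*
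$$\mathbb P\big((\hat w_1,\dots,\hat w_d)\ne(w_1,\dots,w_d)\big)\le C\exp(-n^\kappa).$$

This includes the contribution of brackets involving the drift, although by Girsanov's theorem the drift itself is in general not identifiable on a bounded interval.

**Remark 4.1.** Suppose that A2.1(iii) fails, and let $\pi_i$ be the Taylor polynomial of degree $r_i$ of $Z^i$ at $0$. The drivers $Z^i-\pi_i$ satisfy A2.1 and A2.2, and $X$ solves (1.1) with these drivers and the random drift $V_0+\sum_i\pi_i'V_i$.

The exceptional events in our proofs depend only on the drivers, while the fields enter only through constants. The almost sure conclusions therefore hold for all fields simultaneously, and $\hat s_j$ converges almost surely to the $j$-th exponent of this system. We do not claim the exponential bounds in this case.

In particular, $\hat s_1\to r_0+\beta_0$ almost surely for every real process satisfying Assumption 2.1 of Blanke and Vial (2008) with $r_0+\beta_0>1/3$. Their Baxter–Gladyshev condition is not needed. When it does hold, their exponential bound for $r_0$ is sharper than what we obtain, as $\kappa$ has not been optimized.

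Finally, the same criterion gives a prediction region. For $0<\varepsilon\le1/5$ and $K=\hat K_d<\infty$, let
$$\mathcal C_n(t)=\{x\in\mathbb R^d:\ P(t,x)^2\le n^\varepsilon J_K(P)\text{ for all }P\in\mathcal P_K\}.$$
This is a level set of an empirical Christoffel function, a device used for independent samples by Lasserre and Pauwels (2019). It involves only the observations in $[0,h]$.

**Theorem 4.3.** *Assume A2.1–A2.3 and $s_d<\infty$, and fix $0<\varepsilon\le1/5$. With probability at least $1-C\exp(-n^\kappa)$, for all $t\in[0,2h]$,*
$$X(t)\in\mathcal C_n(t)\qquad\text{and}\qquad\operatorname{vol}\mathcal C_n(t)\le n^{d\varepsilon}h^{s_1+\dots+s_d}.$$

By Corollary 3.1, a box in any fixed smooth chart that contains the path on $[0,2h]$ has volume at least $h^{s_1+\dots+s_d+o(1)}$. So, up to the factor $n^{d\varepsilon+o(1)}$, the region is as small as any box chosen with knowledge of the fields. We do not claim optimality among arbitrary sets.

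## 5 Proofs

### 5.1 Rough path estimates

Fix $\gamma$ with $1/3<\gamma<\min(1/2,H_1,\dots,H_m)$. The *norm* of a weakly geometric rough path on an interval is the least $\rho$ such that its increments are bounded by $\rho(v-u)^\gamma$ and its double integrals by $\rho^2(v-u)^{2\gamma}$. We use the following standard facts (Friz and Victoir, 2010, Chapters 6, 9 and 10).

**(T1)** *Young's inequality.* If $f$ and $g$ have Hölder seminorms $[f]_a$ and $[g]_b$ with $a+b>1$, then $|\int_u^v(f-f(u))\,dg|\le C[f]_a[g]_b(v-u)^{a+b}$.

**(T2)** *Lyons' extension.* A path of norm $\rho$ has unique iterated integrals of all orders satisfying Chen's relation and $|S_\alpha(u,v)|\le C_{|\alpha|}(\rho(v-u)^\gamma)^{|\alpha|}$. They transform multilinearly under linear maps of the path.

**(T3)** *Taylor's formula.* Let $dy=\sum_iU_i(y)\,dZ^i$ with $y(0)=0$, the driver having norm $\rho\le1$ on $[0,1]$. Then $|y(u)|\le C\rho$. For $f$ smooth and bounded with each derivative,
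$$\Big|f(y(u))-\sum_{|\alpha|\le L}U_\alpha f(0)\,S_\alpha(0,u)\Big|\le C_f\,\rho^{L+1}.$$
This is the Euler estimate for the system with $f(y)$ added as a coordinate. Moreover, $y$ is a uniform limit of solutions driven by smooth paths.

For $h\le1/2$, put $Z^{i,h}(u)=h^{-H_i}Z^i(hu)$ for $u\in[0,1]$. The corresponding iterated integrals are $S^h_\alpha(u,v)=h^{-\|\alpha\|}S_\alpha(hu,hv)$. These drivers satisfy A2.1 and A2.2 with the same constants, and A2.1(ii) now holds for $0<u<v\le1$. Let $\rho_h\ge1$ be the norm of $(Z^{0,h},\dots,Z^{m,h})$.

By A2.1(i) and (iii), the increments of $Z^{i,h}$ have $L^p$ norm at most $C\sqrt p\,(v-u)^{\min(H_i,1)}$. Kolmogorov's criterion for paths and areas (Friz and Hairer, 2020, Theorem 3.1), with (T1) for the Young integrals, gives $\|\rho_h\|_{L^p}\le C\sqrt p$. Hence, uniformly in $h$,
$$\mathbb P(\rho_h>R)\le C\exp(-R^2/C). \tag{5.1}$$

The path $u\mapsto Z(hu)$ has norm at most $h^\gamma\rho_h$. When this quantity is smaller than a suitable constant, (T3) gives $\sup_{t\le h}|z(t)|\le Ch^\gamma\rho_h\le1$. Apply (T3) with $L=3K$, after cutting off $f$ outside the unit ball, and bound the words of weight at least $K$ by (T2). Since $\gamma>1/3$, we obtain for smooth $f$ with $f(0)=0$
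$$\sup_{u\le1}\Big|f(z(hu))-\sum_{\|\alpha\|<K}h^{\|\alpha\|}U_\alpha f(0)\,S^h_\alpha(0,u)\Big|\le C_f\,\rho_h^{3K+1}h^K. \tag{5.2}$$
By linearity, one may take $C_f=C|P|$ when $f=P\in\mathcal P_K$.

### 5.2 Proof of Lemma 3.1

(a) The operator $U_{[\alpha]}$ is a linear combination of products $U_\beta$ with $\|\beta\|=\|\alpha\|$. For $\alpha\ne(0)$, one has $U_{[\alpha]}f(0)=\langle\nabla_xf(0),U_{[\alpha]}(0)\rangle$. The claim follows.

(b) Let $\mathfrak g_w$ be the real span of the vector fields $U_{[\alpha]}$ with $\|\alpha\|\le w$, now including $U_0$ when $w\ge1$. By Jacobi's identity, $[\mathfrak g_w,\mathfrak g_{w'}]\subset\mathfrak g_{w+w'}$. Choose brackets $Y_1,\dots,Y_q$, of weights $\omega_1,\dots,\omega_q\le s$, such that $\{Y_a(0):\omega_a\le w\}$ is a basis of $\mathfrak g_w(0)$ for each $w\le s$. Write $Y^\nu=Y_1^{\nu_1}\cdots Y_q^{\nu_q}$.

We claim the following. If $A_k\in\mathfrak g_{w_k}$ and $w_1+\dots+w_l\le s$, then the functional $f\mapsto A_1\cdots A_lf(0)$ is a linear combination of the functionals $f\mapsto Y^\nu f(0)$ with $\nu\ne0$ and $\omega\cdot\nu\le s$.

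We argue by induction on $l$. Exchanging two adjacent factors changes the product by a product of $l-1$ factors with the same total weight. We may therefore reorder factors freely. Each $A_k$ is a combination of the $Y_a$ with $\omega_a\le w_k$, plus a field of $\mathfrak g_{w_k}$ that vanishes at $0$. Expand the product. In a term containing a field that vanishes at $0$, move that field to the left; the term is then zero at the origin. Every other term can be reordered into some $Y^\nu$. This proves the claim.

It now suffices to find $P$ with the prescribed gradient and with $Y^\nu P(0)=0$ whenever $\omega\cdot\nu\le s$. The linear form $P_1(t,x)=\langle\xi,x-tV_0(0)\rangle$ vanishes on $\mathfrak g_s(0)$, so these conditions hold for $|\nu|=1$.

Take linear forms $y_1,\dots,y_q$ with $y_a(Y_b(0))=\delta_{ab}$. Then $Y^\nu y^\mu(0)=\nu!\,\delta_{\nu\mu}$ whenever $|\mu|\ge|\nu|$. For $l\ge2$, set
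$$P_l=P_{l-1}-\sum_{|\nu|=l,\ \omega\cdot\nu\le s}\frac{Y^\nu P_{l-1}(0)}{\nu!}\,y^\nu.$$
This step enforces the conditions with $|\nu|=l$, and alters neither the earlier conditions nor the gradient at $0$. Since every $\omega_a>1/3$, no term is added for $l>3s$. ∎

### 5.3 Proof of Proposition 3.1

We work with the rescaled drivers and omit the index $h$. All constants are independent of $h$. Let $\mathcal A_u$ be the $\sigma$-field generated by the drivers up to time $u$, and let $\rho(v)$ be their norm on $[0,v]$.

For a vector $c=(c_\alpha)_{|\alpha|\le L}$, put $\Phi(v)=\sum_\alpha c_\alpha S_\alpha(0,v)$. For a word $\beta$, let $c^\beta=(c_{\alpha\beta})_\alpha$, and let $\Phi_\beta$ be the function built in the same way from $c^\beta$. Chen's relation and (T2) give
$$\Phi(v)=\sum_{|\beta|\le L}\Phi_\beta(u)S_\beta(u,v),\qquad|\Phi_\beta(u)|\le C|c^\beta|\,\rho(u)^{L-|\beta|}, \tag{5.3}$$
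where $\rho(u)$ is replaced by $1$ if it is smaller. In particular, $|\Phi(v)-\Phi(u)|\le C|c|\,\rho(1)^L|v-u|^\gamma$. Since $3\gamma>1$, this has the following consequence for all $R$ larger than a constant.

> **(P)** If $\rho(1)\le R$ and $\sup|\Phi|\ge|c|/R$, then $|\Phi|\ge|c|/(2R)$ on a subinterval of $[0,1]$ of length $\ell:=R^{-3L-3}$.

The same statement applies to each $\Phi_\beta$, with $c^\beta$ in place of $c$.

**Step 1: one block.** Let $|c|=1$, $i\ge1$ and $0<u<v=u+\delta\le1$. Write
$$Z^i(v)=\mathbb E(Z^i(v)\mid\mathcal A_u)+\tau G,\qquad G\sim\mathcal N(0,1).$$
By independence of the drivers and A2.1(ii), $\tau^2\ge C_2\delta^{2H_i}$.

Let $\psi(t)=\operatorname{Cov}(Z^i(t),G)$. Then $\psi=0$ on $[0,u]$ and $\psi(v)=\tau$. The variable $G$ is independent of the $\sigma$-field $\mathcal G$ generated by $Z^i-G\psi$ and the other drivers, and $\mathcal A_u\subset\mathcal G$.

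We show that there are a $\mathcal G$-measurable variable $B$ and a number $\theta\in(0,1]$, depending only on $\gamma$ and the indices, such that on $\{\rho(v)\le R,\ |G|\le R\}$, with $R\ge1$,
$$|\Phi(v)-B-\tau G\,\Phi_{(i)}(u)|\le CR^{2L}\delta^{H_i+\theta}. \tag{5.4}$$

*Case $H_i<2\gamma$.* In (5.3), the words with $|\beta|\ge2$ contribute at most $CR^L\delta^{2\gamma}$. The remaining terms are $\mathcal G$-measurable, apart from $\tau G\,\Phi_{(i)}(u)$. So (5.4) holds for any $\theta\le2\gamma-H_i$.

*Case $H_i\ge2\gamma$.* Put $\gamma_i=\min(H_i,1)$. Then $\gamma_i+\gamma>1$, so every double integral involving $Z^i$ is a Young integral. Let $\bar Z$ be obtained from $Z$ by replacing $Z^i$ with $Z^i-G\psi$, the double integrals that do not involve the letter $i$ being unchanged. Its iterated integrals $\bar S_\beta$ are $\mathcal G$-measurable. We take $B=\sum_\beta\Phi_\beta(u)\bar S_\beta(u,v)$.

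By the Cauchy–Schwarz inequality and A2.1(i), $\psi$ has $r_i$ continuous derivatives, and the last one has $\beta_i$-Hölder seminorm at most $C_1$. Since $\psi$ vanishes on $[0,u]$, it follows that $[\psi]_{\gamma_i}\le C_1\delta^{H_i-\gamma_i}$ on $[u,v]$.

Adjoin to $Z$ the coordinate $\tilde\psi=\delta^{\gamma-H_i}\psi$, using Young cross integrals. On $[u,v]$ we have $[\tilde\psi]_\gamma\le C_1$. By (T1), a cross integral over $[t,t']\subset[u,v]$ is at most
$$CR\,\delta^{\gamma-\gamma_i}(t'-t)^{\gamma+\gamma_i}\le CR\,(t'-t)^{2\gamma}.$$
The enlarged path therefore has norm at most $CR$ on $[u,v]$.

The path $\bar Z$ is the linear image of the enlarged path obtained by adding $-G\delta^{H_i-\gamma}\tilde\psi$ to the $i$-th coordinate. By (T2), $\bar S_\beta(u,v)-S_\beta(u,v)$ is a sum of terms in which $l\ge1$ letters $i$ have been replaced by the new letter. Each such term is at most
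$$C\,(R\delta^{H_i-\gamma})^l\,(R\delta^\gamma)^{|\beta|}.$$
For $|\beta|\ge2$, this is at most $CR^{2|\beta|}\delta^{H_i+\gamma}$. For $|\beta|=1$, the difference equals $-\tau G$ if $\beta=(i)$, and vanishes otherwise. Together with (5.3), this proves (5.4) for any $\theta\le\gamma$.

Now consider the $\mathcal A_v$-measurable event
$$E=\{\rho(v)\le R,\ |G|\le R,\ |\Phi(v)|\le\varepsilon,\ |\Phi_{(i)}(u)|\ge\eta\}.$$
Given $\mathcal G$, inequality (5.4) shows that on $E$ the variable $G$ lies in a known short interval. Its density is bounded, so
$$\mathbb P(E\mid\mathcal A_u)\le C\,\frac{\varepsilon+R^{2L}\delta^{H_i+\theta}}{\eta\,\delta^{H_i}}. \tag{5.5}$$

**Step 2: a fixed vector $c$.** We prove by induction on $L$ that
$$\sup_{|c|=1}\mathbb P(\sup|\Phi|\le\varepsilon)\le C\exp(-\varepsilon^{-\kappa}). \tag{5.6}$$
The case $L=0$ is trivial. Let $L\ge1$, and let $\varepsilon$ be small. Define $R$, $\delta$ and $\mu$ by
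$$\varepsilon=\delta^{1+\max_iH_i},\qquad\delta=R^{-(6L+7)/\theta},\qquad\mu=R^{-4L-5}.$$
Thus $R$ is a fixed negative power of $\varepsilon$.

By (5.1) and the induction hypothesis, outside an event of probability at most $C\exp(-R^{\kappa'})$ we have $\rho(1)\le R$ and $\sup|\Phi_{(j)}|\ge|c^{(j)}|/R$ for $j=0,\dots,m$. By (P), there are then intervals $I_j$ of length $\ell$ on which $|\Phi_{(j)}|\ge|c^{(j)}|/(2R)$. Suppose in addition that $\sup|\Phi|\le\varepsilon$.

*First assume $|c^{(i)}|\le\mu$ for all $i\ge1$.* Since $|c_\emptyset|=|\Phi(0)|\le\varepsilon$, we have $|c^{(0)}|\ge1/2$. Separating the words according to their last letter gives
$$\Big|\Phi(v)-c_\emptyset-\int_0^v\Phi_{(0)}(t)\,dt\Big|\le C\mu R^L=CR^{-3L-5}.$$
The continuous function $\Phi_{(0)}$ has constant sign on $I_0$, so the integral varies there by at least $\ell/(4R)=R^{-3L-4}/4$. As $\varepsilon\le R^{-6L-7}$, this contradicts $\sup|\Phi|\le\varepsilon$ for large $R$.

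*Next assume $|c^{(i)}|>\mu$ for some $i\ge1$.* Take $\eta=\mu/(2R)$. For each block $[k\delta,(k+1)\delta]\subset[0,1]$ with $k\ge1$, let $G_k$ and $E_k$ be as in Step 1. Since $\varepsilon\le\delta^{H_i+\theta}$, inequality (5.5) yields, for large $R$,
$$\mathbb P(E_k\mid\mathcal A_{k\delta})\le CR^{6L+6}\delta^\theta=C/R\le1/2.$$
All the $|G_k|$ are at most $R$, except on an event of probability at most $2\delta^{-1}e^{-R^2/2}$. Since $\ell/\delta\ge R^{3L+4}$, the interval $I_i$ contains $\lceil R\rceil$ consecutive blocks, and $E_k$ occurs on each of them. By successive conditioning and a union bound over the first block, this has probability at most $\delta^{-1}2^{-R}$. This proves (5.6).

**Step 3: all vectors $c$.** On $\{\rho(1)\le1/\varepsilon\}$, the map $c\mapsto\Phi$ is $C\varepsilon^{-L}$-Lipschitz for the uniform norm. The unit sphere has an $\varepsilon^{L+2}$-net whose cardinality is polynomial in $1/\varepsilon$. Apply (5.6) at level $2\varepsilon$ to the points of this net, and use (5.1). ∎

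### 5.4 Proof of Corollary 3.1

(a) Fix $\epsilon>0$ and an integer $K$. By (5.1), Proposition 3.1 and the Borel–Cantelli lemma, almost surely the following holds for all small $h$ of the form $1/k$: $\rho_h\le h^{-\epsilon}$, and the infimum in Proposition 3.1, with $L=3K$, exceeds $h^\epsilon$.

Suppose $\operatorname{ord}f<K$ and $\epsilon$ is small. Then (5.2) and (T2) place $\sup_{t\le h}|f(z(t))|$ between constant multiples of $h^{\operatorname{ord}f+\epsilon}$ and $h^{\operatorname{ord}f-(3K+1)\epsilon}$. If $\operatorname{ord}f=\infty$, they bound it by $Ch^{K-(3K+1)\epsilon}$ for every $K$. Let $\epsilon\to0$, and use monotonicity in $h$ for the values that are not of the form $1/k$.

(b) If $\operatorname{ord}f_j>s_j$, Lemma 3.1(a) makes $d-j+1$ independent gradients orthogonal to $F_{s_j}$. This is impossible, since $\dim F_{s_j}\ge j$.

Conversely, fix $K$. Choose $s<\min(s_j,K)$ so close to this minimum that no word has its weight strictly between the two. Since $e_j\perp F_s$, Lemma 3.1(b) provides
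$$P_j\in\mathcal P_K,\qquad\nabla_xP_j(0)=e_j,\qquad\operatorname{ord}P_j\ge\min(s_j,K). \tag{5.7}$$
If $s_d<\infty$, take $K>s_d$. ∎

### 5.5 Proof of Proposition 3.2

Put $L=3K$, and let $T$ be larger than a suitable constant. Consider the event on which $\rho_h\le T$, $\rho_{2h}\le T$, and the infimum in Proposition 3.1 exceeds $1/T$. It depends only on the drivers, and its probability is at least $1-C\exp(-T^{\kappa'})$. We assume that $T\le n^{a'}$, with $a'$ so small that, for large $n$, (5.2) applies at the scales $h$ and $2h$, and $MT^{-3L-3}\ge1$.

(a) By (5.2) at scale $2h$ and (T2),
$$\sup_{t\le2h}|P(z(t))|\le CT^{L+1}N_K(P).$$
This also gives $J_K(P)\le CT^{2L+2}N_K(P)^2$.

For the lower bound, set $c_\alpha=h^{\|\alpha\|}U_\alpha P(0)$ if $\|\alpha\|<K$, and $c_\alpha=0$ otherwise. Let $\Phi$ be the corresponding function of Section 5.3. By (P), $|\Phi|\ge|c|/(2T)$ on an interval of length $T^{-3L-3}$. This interval contains at least $MT^{-3L-3}/2$ of the points $k/M$, $1\le k\le M$. Therefore
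$$\frac1M\sum_{k=1}^M\Phi(k/M)^2\ge\frac18\,T^{-3L-5}|c|^2.$$
On the other hand, $hk/M=k/n$. By (5.2), the square root of the left-hand side is at most
$$J_K(P)^{1/2}+CT^{L+1}h^K|P|\le CT^{L+1}J_K(P)^{1/2}.$$
Hence $N_K(P)^2=|c|^2+h^{2K}|P|^2\le CT^{5L+7}J_K(P)$.

(b) We show that $\min\{N_K(P)^2:\nabla_xP(0)=\xi\}$ lies between two constant multiples of $D_K(\xi)$.

The polynomials (5.7) satisfy
$$N_K(P_j)\le Ch^{\min(s_j,K)}. \tag{5.8}$$
The choice $P=\sum_j\langle\xi,e_j\rangle P_j$ gives the upper bound.

Now let $P$ be any polynomial in $\mathcal P_K$ with $\nabla_xP(0)=\xi$. If $s_j<K$, then $e_j\in F_{s_j}$. So $\langle\xi,e_j\rangle$ is a fixed linear combination of the $U_\alpha P(0)$ with $\|\alpha\|\le s_j$, and $h^{s_j}|\langle\xi,e_j\rangle|\le CN_K(P)$. If $s_j\ge K$, then $h^K|\langle\xi,e_j\rangle|\le h^K|P|\le N_K(P)$. This gives the lower bound.

All the required inequalities thus hold with the factor $CT^{5L+7}$. Take $T=R^{1/(5L+8)}$. Bounded values of $R$, and hence of $n$, are covered by enlarging the constant in the probability bound. The statement on eigenvalues follows from the Courant–Fischer principle. ∎

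### 5.6 Proof of Theorem 4.1

Fix an integer $K^*$. Apply Proposition 3.2 for each $K\le K^*$ with $R=n^\varepsilon$, where $\varepsilon\le\varepsilon_0\le1/4$ and $\varepsilon_0$ is small enough. We may assume $p_n\ge K^*$. Since $h\le n^{-1/2}$, outside an event of probability at most $C\exp(-n^{\kappa\varepsilon})$ we have
$$|\hat s_{j,K}-\min(s_j,K)|\le\varepsilon\qquad\text{for all }j\text{ and all }K\le K^*. \tag{5.9}$$

(i) Take $K^*=\lfloor2s_j\rfloor+2$. Then $\hat s_{j,K^*}\le s_j+1/4<K^*/2$, so $\hat K_j\le K^*$. By (5.9) and the definition of $\hat K_j$,
$$\min(s_j,\hat K_j)<\hat K_j/2+1/4<\hat K_j.$$
Hence $s_j<\hat K_j$, and (5.9) gives $|\hat s_j-s_j|\le\varepsilon$.

(ii) Take $K^*>A+1$ and $\varepsilon=\varepsilon_0$. For $K\le K^*$ we have $\hat s_{j,K}\ge K-1/4\ge K/2$, so $\hat K_j>K^*$. Since $\hat s_{j,K}$ increases with $K$, it follows that $\hat s_j\ge K^*-1/4>A$.

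(iii) Apply the argument of (i) to the index $j+1$, so that $s_{j+1}<K:=\hat K_{j+1}\le K^*$. For a unit vector $\xi\perp\hat F$, Proposition 3.2(b) gives
$$h^{2s_j}|\Pi_{F_{s_j}}\xi|^2\le D_K(\xi)\le R\,Q_K(\xi)\le R\,\lambda_{j+1,K}\le R^2h^{2s_{j+1}}.$$
The spaces $\hat F$ and $F_{s_j}$ both have dimension $j$, so $\|\Pi_{\hat F}-\Pi_{F_{s_j}}\|=\|\Pi_{F_{s_j}}\Pi_{\hat F^\perp}\|\le Rh^{s_{j+1}-s_j}$.

The last assertions follow from the Borel–Cantelli lemma and from the choice $\varepsilon=x/\log n$. ∎

### 5.7 Proof of Theorem 4.2

(i) Let $F_\infty=\bigcup_sF_s$ and $q=\dim F_\infty<j$. We use the theorem of Nagano (1966): for a Lie algebra of analytic vector fields, through each point there passes an analytic submanifold whose tangent spaces are the values of the algebra.

This gives a submanifold $\Sigma$ of a neighbourhood of $0$, to which all the $U_i$ are tangent, with $T_0\Sigma=\mathbb RU_0(0)\oplus F_\infty$. Solutions driven by smooth paths stay on $\Sigma$ while they remain near $0$. By (T3), so does $z$.

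Linear combinations of local analytic equations of $\Sigma$ provide functions $f_\xi$, linear in $\xi\in F_\infty^\perp$, that vanish on $\Sigma$ and satisfy $\nabla_xf_\xi(0)=\xi$. Let $P_{\xi,K}$ be the Taylor polynomial of $f_\xi$ of degree $3K$. By Cauchy's estimates, there is $A\ge1$ such that, for all unit $\xi$, all $K\ge1$ and all $y$ in a fixed ball around $0$,
$$|P_{\xi,K}|\le A^K,\qquad|f_\xi(y)-P_{\xi,K}(y)|\le A^K|y|^{3K+1}.$$
Since $\gamma>1/3$, (5.1) and (T3) show that $\sup_{t\le h}|z(t)|\le h^{1/3}$ with probability at least $1-C\exp(-n^\kappa)$. On this event, for $n$ so large that $f_\xi(z(t))=0$ on $[0,h]$ and $2A^2h\le1$,
$$Q_K(\xi)\le J_K(P_{\xi,K})\le2(Ah)^{2K}\le h^K$$
simultaneously for all $K$ and all unit $\xi\in F_\infty^\perp$.

This space has dimension $d-q$, so $\lambda_{j,K}\le\lambda_{q+1,K}\le h^K$. Thus $\hat s_{j,K}\ge K/2$ for every $K$, and $\hat s_j=\infty$. The assertion about the test follows from this and Theorem 4.1(i).

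(ii) We use a category argument, in the spirit of the topological criteria for testability of Dembo and Peres (1994). Suppose that $(\varphi_n)$ is a consistent sequence of tests, possibly randomized. Let $\pi_n(f)$ be the probability that $\varphi_n$ declares that Hörmander's condition holds.

Let $C_b^\infty$ be the Fréchet space of smooth functions that are bounded together with each derivative. Put
$$\mathcal D=\{f\in C_b^\infty:\ f(x)\ge e^{-1/x^2}\text{ for }x\ne0\},$$
and let $\mathcal D_\infty$ consist of the $f\in\mathcal D$ that vanish to infinite order at $0$. This is a nonempty closed subset of $C_b^\infty$, hence a Baire space. Hörmander's condition fails on $\mathcal D_\infty$.

Given $W^1$, the observed increments of $X^2$ are independent centred Gaussian variables with variances $\int_{(k-1)/n}^{k/n}f(W^1(t))^2dt$. For $f\in\mathcal D$, these variances are almost surely positive. By Scheffé's lemma and dominated convergence, each $\pi_n$ is continuous on $\mathcal D$ for the uniform norm.

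By consistency, $\mathcal D_\infty$ is the union over $N$ of the closed sets $\{f\in\mathcal D_\infty:\pi_n(f)\le1/2\text{ for all }n\ge N\}$. One of them has an interior point. So there are $f_1\in\mathcal D_\infty$, integers $N,r$ and $\eta>0$ such that
$$\pi_n(f)\le1/2\quad\text{whenever }n\ge N,\ f\in\mathcal D_\infty,\ \|f-f_1\|_{C^r}<\eta.$$
Let $\chi$ be smooth, with values in $[0,1]$, compactly supported and equal to $1$ near $0$. Put $g(x)=b\,x^{2r+2}\chi(x)$, with $b>0$ so small that $\|g\|_{C^r}<\eta$, and put $g_\delta(x)=g(x)(1-\chi(x/\delta))$.

Then $f_1+g_\delta\in\mathcal D_\infty$, and $g_\delta\to g$ in $C^r$ as $\delta\to0$. By continuity, $\pi_n(f_1+g)\le1/2$ for all $n\ge N$. But $f_1+g$ vanishes at $0$ to the finite order $2r+2$, so it satisfies Hörmander's condition. This contradicts consistency. ∎

### 5.8 Proof of Theorem 4.3

We work on the event of Section 5.6 for $j=d$, with $R=n^{\min(\varepsilon/3,\,\varepsilon_0)}$. There, $K=\hat K_d$ satisfies $s_d<K\le K^*$. By Proposition 3.2(a), for $t\le2h$ and $P\in\mathcal P_K$,
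$$P(z(t))^2\le R\,N_K(P)^2\le R^2J_K(P)\le n^\varepsilon J_K(P).$$
Hence $X(t)\in\mathcal C_n(t)$.

Conversely, every $x\in\mathcal C_n(t)$ satisfies $|P(t,x)|\le n^{2\varepsilon/3}N_K(P)$ for all $P\in\mathcal P_K$. For the coordinate functions, this gives $|x|\le Cn^{2\varepsilon/3}h^\gamma$, which tends to $0$ because $\varepsilon\le1/5$. For the polynomials (5.7), it gives, by (5.8),
$$|P_j(t,x)|\le Cn^{2\varepsilon/3}h^{s_j}.$$
The gradients $\nabla_xP_j(0)$ are orthonormal. So, for small $t$, the map $x\mapsto(P_1(t,x),\dots,P_d(t,x))$ is injective on a fixed ball around $0$, with Jacobian at least $1/2$ in absolute value. Therefore, for large $n$,
$$\operatorname{vol}\mathcal C_n(t)\le Cn^{2d\varepsilon/3}h^{s_1+\dots+s_d}\le n^{d\varepsilon}h^{s_1+\dots+s_d}.\qquad∎$$
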